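# Responsive ZOFO: √T Regret for Online Fine-Tuning and Meta-Training with Adapters of Any Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid fine-tuning trains a backbone from Zeroth-Order (ZO) loss values and an adapter from First-Order (FO) gradients. Experiments with Bilevel-ZOFO suggest that it matters how the two are coupled. We prove that it does, in the online convex model where each batch is evaluated once. Our method, Responsive ZOFO, moves the adapter together with each backbone perturbation, along an affine response map learned from adapter gradients. With $d$ backbone parameters and $K$ task-specific adapters, its regret against an adaptive adversary is $\widetilde O(d^{3/2}\sqrt T+\sqrt{KT})$, whatever the adapter dimension. Earlier techniques either pay a polynomial in that dimension or give $T^{3/4}$. The bound is within $\widetilde O(\sqrt d)$ of optimal. Once $K\ge d^3$, it matches, up to logarithms, the best rate possible with full backpropagation. Conversely, every method that draws the two blocks independently given the past has regret $\Omega(T^{2/3})$, even when both are one-dimensional.

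## 1 Introduction

Shirkavand, Yu, He and Huang [1] fine-tune a model through a mixed oracle. The backbone $\theta\in\mathbb R^d$ is accessed through loss values, while the adapter $p\in\mathbb R^{d'}$ receives exact gradients. They treat the adapter as a response to the backbone, and their ablations favor this design over joint and two-stage training. They also use it for meta-training, with a shared backbone and task-specific adapters. Their convergence analysis does not compare these designs or cover multiple tasks.

We study this oracle on a stream of convex losses, each evaluated only at the deployed model. This is the situation when inputs cannot be replayed, or when repeated evaluations do not share their noise. With two noiseless evaluations per batch, two-point estimators already give $\sqrt T$ regret [10]. With one evaluation, existing tools offer two choices. Bandit convex optimization gives $\sqrt T$ regret, but discards the gradients and pays for every adapter parameter. A one-point estimator in $\theta$ with gradient descent in $p$ is free of $d'$, but gives $T^{3/4}$.

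Running a good algorithm on each block does not resolve this. For $F(\theta,p)=|\theta-p|-\Delta\theta$ with $0<\Delta<1$, each block is optimal given the other at every point of the diagonal. Progress requires moving both.

This leads to our question: *can exact gradients remove the adapter dimension from the regret while preserving the $\sqrt T$ rate, and must the adapter respond to the backbone to do so?*

Both answers are yes. Our method has two levels:

- The inner level learns an affine map from backbone to adapter and applies it to each perturbation before the loss is observed.
- The outer level runs a bandit Newton method on the backbone, using the curvature that remains after this response.

### 1.1 Contributions

1. We prove regret $\widetilde O(d^{3/2}\sqrt T)$ for a single task, with no smoothness assumption and no dependence on $d'$.
2. For meta-training, we show that the costs of the backbone and of the adapters add. The adapter term $\sqrt{KT}$ is optimal.
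3. We prove that no method which draws the two blocks independently attains the $\sqrt T$ rate.

| Method | Regret |
|---|---|
| Bandit convex optimization on all parameters [15] (oblivious losses) | $\widetilde O((d+Kd')^{5/2}\sqrt T)$ |
| One-point estimator [9] combined with gradient descent [8] | $O(\sqrt d\,T^{3/4}+\sqrt{KT})$ |
| **Responsive ZOFO** (Theorem 1) | $\widetilde O(d^{3/2}\sqrt T+\sqrt{KT})$ |
| Any method, large $T$ (Theorem 3) | $\Omega(d\sqrt T+\sqrt{KT})$ |
| Any decoupled method, $d'\ge d$, large $T$ (Theorem 3) | $\Omega((dT)^{2/3})$ |

## 2 Related Work

### 2.1 Mixed Zeroth- and First-Order Methods

MeZO [2] established forward-only fine-tuning of language models. Following [1], Ma, Yu and Huang [3] analyze simultaneous ZO and FO updates for smooth nonconvex finite sums. Gladin et al. [4] and Dorn et al. [5] study mixed oracles for a fixed objective. Lesage-Landry and Taylor [11] combine full and bandit feedback in an online control problem, using one-point estimators. We know of no earlier $\sqrt T$ bound for general convex losses that is independent of the size of the FO block.

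Affine approximations of a best response come from self-tuning networks [6, 7]. We borrow that parametrization.

### 2.2 Bandit Convex Optimization

Bubeck and Eldan [12] proved that $\mathrm{poly}(d)\sqrt T$ regret is possible up to logarithms. Bubeck, Lee and Eldan [14] achieved it in polynomial time. The best published adversarial bound we know is $\widetilde O(d^{5/2}\sqrt T)$, due to Lattimore [15]. These results allow general constraint sets. For unconstrained stochastic Lipschitz losses, Lattimore and György [16] obtain the leading term $\widetilde O(d^{3/2}\sqrt T)$. Fokkema et al. [17] extend their Newton method to adversarial losses, with a larger power of $d$.

Our outer level builds on this literature. Gaussian exploration with a learned precision matrix is from [16, 17], and the log-determinant potential is from [19]. Focus regions and restarts after negative regret are from [13, 14, 17, 18].

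We add two ingredients. One is a family of linearly reweighted tangent planes, which lets adapter gradients enter the Newton step exactly. The other is a focus region defined by half of the accumulated curvature.

## 3 Online Model with a Responsive Zeroth-Order-First-Order Method

### 3.1 Preliminaries and Notation

In round $t=1,\dots,T$, the environment chooses a task $k_t\in[K]$ and a loss $F_t:\mathbb R^d\times\mathbb R^{d'}\to\mathbb R$. It also fixes a measurable selection $(\nabla_\theta F_t,\nabla_pF_t)$ of subgradients. These choices may depend on the whole past, including the learner's earlier random draws.

The learner sees $k_t$, plays any $(\theta_t,p_t)\in\mathbb R^{d+d'}$, and observes

$$F_t(\theta_t,p_t)+\xi_t\qquad\text{and}\qquad \nabla_pF_t(\theta_t,p_t).$$

**Assumption 1.** Each $F_t$ is jointly convex and $1$-Lipschitz, and $|F_t(0,0)|\le1$. Conditionally on everything before it, the noise $\xi_t$ is centered and $1$-sub-Gaussian.

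Joint convexity holds, for example, for a convex loss of a linearized network.

Let $\mathbb B_n$ be the Euclidean unit ball of $\mathbb R^n$. A comparator $u=(\theta,p^1,\dots,p^K)$ in $\mathcal U=\mathbb B_d\times\mathbb B_{d'}^K$ consists of a backbone and one adapter per task. The regret is

$$\mathrm{Reg}_T=\sum_{t=1}^TF_t(\theta_t,p_t)-\min_{\theta\in\mathbb B_d}\sum_{k=1}^K\ \min_{p^k\in\mathbb B_{d'}}\sum_{t:k_t=k}F_t(\theta,p^k).$$

For $K=1$, the benchmark is the bilevel objective of [1], restricted to unit balls, with the same data at both levels. We write $\mathbb E_t$ for expectation given the past and $(k_t,F_t)$.

### 3.2 The Method

Fix $\delta\in(0,1)$ and a large absolute constant $C_0$. Set

$$L=C_0\log\frac{2T}\delta,\quad N=L^5\sqrt{(d^3+K)T},\quad \eta=\frac1N,\quad \epsilon=\frac1{dL^3},\quad \lambda=\frac1L,\quad \alpha=K\eta\lambda .$$

If $N>T$, the method always plays the origin. Otherwise it works with the penalized loss

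$$f_t(\theta,p)=F_t(\theta,p)+2(\|p\|-1)_+ .$$

Let $\ell_t$ and $g_t$ be the observed value and partial subgradient after the known penalty terms are added. Then $\|g_t\|\le3$.

**Response.** The method maintains a center $(\mu_t,\nu_t^1,\dots,\nu_t^K)$, a precision matrix $P_t$, and response matrices $J_t^k\in\mathbb R^{d'\times d}$. It draws $z_t\sim\mathcal N(0,I_d)$ and plays

$$\theta_t=\mu_t+\epsilon P_t^{-1/2}z_t,\qquad p_t=\nu_t^{k_t}+J_t^{k_t}(\theta_t-\mu_t).\tag{1}$$

Thus $p_t=\nu_t^{k_t}+A_t^{k_t}z_t$, where $A_t^k=\epsilon J_t^kP_t^{-1/2}$.

**Loss estimates.** Define local coordinates

$$a_t(\theta)=P_t^{1/2}(\theta-\mu_t),\qquad b_t(u)=p^{k_t}-\nu_t^{k_t}-J_t^{k_t}(\theta-\mu_t).$$

For a comparator $u$ and an *anchor* $\theta'\in\mathbb R^d$, abbreviate $a=a_t(\theta)$, $a'=a_t(\theta')$, $b=b_t(u)$ and $w=1+\lambda\langle a',z_t\rangle$. Put

$$m_t(\theta';u)=\ell_t\Big[w\Big(\frac{\langle a,z_t\rangle}{\epsilon}+d-\|z_t\|^2\Big)+2\lambda\langle a',z_t\rangle-\frac\lambda\epsilon\langle a',a\rangle\Big]+w\langle g_t,b\rangle.\tag{2}$$

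This is affine in each of $\theta'$ and $u$. Its mean is the $w$-weighted average of tangent planes of $f_t$, minus the learner's expected loss (Lemma 4). The curvature estimates are

$$H_t=\ell_t(z_tz_t^\top-I),\qquad G_t=\frac{\eta\lambda}{\epsilon}H_t-\frac12K\eta^2\lambda^2\|g_t\|^2z_tz_t^\top .$$

**Algorithm 1 (Responsive ZOFO).** The method runs in epochs, and $t$ counts rounds within the current epoch. Each epoch starts from

$$R_1=0,\quad Q_1(\theta)=\tfrac12\|\theta\|^2,\quad P_1=I,\quad J_1^k=0,\quad\Theta_1=\mathbb B_d .$$

In round $t$:

1. Let the center be the minimizer over $\mathcal U_t=\Theta_t\times\mathbb B_{d'}^K$ of
$$\Psi_t(u)=R_t(\theta;u)+\|\theta\|^2+\frac1{2K}\sum_k\|p^k\|^2-Q_t(\theta).$$
2. Play (1) and obtain $\ell_t$ and $g_t$.
3. *Inner update.* Set $J_{t+1}^{k_t}=J_t^{k_t}-\alpha g_tz_t^\top P_t^{1/2}$. The other response matrices are unchanged.
4. *Outer update.* Set
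$$R_{t+1}=R_t+\eta m_t,\qquad Q_{t+1}(\theta)=Q_t(\theta)+\tfrac12a_t(\theta)^\top G_ta_t(\theta),$$
$$P_{t+1}=P_t^{1/2}(I+G_t)P_t^{1/2},\qquad \Theta_{t+1}=\Theta_t\cap\{Q_{t+1}\le10\}.$$
5. *Restart test.* Start a new epoch if $\ \min_{u\in\mathcal U_t}\max_{\theta'\in\Theta_t}R_{t+1}(\theta';u)>2$.

**Safeguard.** A round is *typical* if $|\ell_t|\le L$ and $|d-\|z_t\|^2|\le L\sqrt d$. A state is *regular* if

$$\Theta_t\ne\emptyset,\qquad 0\prec P_t\preceq25T^2I,\qquad \operatorname{tr}P_t^{-1}\le2d,\qquad \max_k\|A_t^k\|_F\le11 .$$

After an atypical round, or when a round would begin in an irregular state, the method stops updating and plays the origin from then on. We show that this has probability at most $\delta$.

**Computation.** Step 1 is a convex quadratic problem by Lemma 5, and Step 5 is a bilinear saddle problem. We take both to be solved exactly. Apart from its norm, $p^k$ enters them only through inner products with $d+1$ stored vectors. Both problems therefore have $O(Kd)$ variables and $O(T+K)$ convex quadratic constraints. The work that depends on $d'$ is $O(d^2d')$ per round.

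## 4 Theoretical Guarantees

### 4.1 Fine-Tuning and Meta-Training

**Theorem 1.** *Under Assumption 1, for all $d,d',K,T$, Algorithm 1 satisfies, with probability at least $1-\delta$,*

$$\mathrm{Reg}_T\le4L^5\sqrt{(d^3+K)T}.$$

*With $\delta=(2T)^{-2}$, the same bound holds in expectation up to an additive constant.*

The analysis in [1] removes the backbone dimension through a low effective rank assumption. Under the stronger assumption of exact low rank, both dimensions disappear here.

**Corollary 2.** *Suppose that all losses depend on $\theta$ only through its projection on an unknown subspace of known dimension $r$, fixed in advance. Then regret $\widetilde O(r^{3/2}\sqrt T+\sqrt{KT})$ is attainable with high probability, independently of $d$ and $d'$.*

### 4.2 Effect of Design Choice

Call a learner *decoupled* if $\theta_t$ and $p_t$ are conditionally independent given the past, including its own earlier random draws. This covers isotropic perturbation of both blocks. It also covers every method that fixes the adapter before perturbing the backbone. In particular, it covers the joint, two-stage and nested schemes of [1, 3] when each evaluation uses a new batch.

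**Theorem 3.** *Let the noise be standard Gaussian.*

*(a) If $d'\ge1$, then for every learner some environment satisfying Assumption 1 forces*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac18\min\{T,\ \max(d,\sqrt K)\sqrt T\}.$$

*(b) If $d'\ge d$, then for every decoupled learner some such environment, using one task, forces*
$$\mathbb E\,\mathrm{Reg}_T\ge\tfrac18\min\{T,\ (dT)^{2/3}\}.$$

The $\sqrt{KT}$ bound in (a) holds even with full gradients. Part (b) shows that, against an adaptive environment, refitting the adapter in later rounds is not enough. The two blocks must move together within the round.

## 5 Conclusions

For online convex losses, exact adapter gradients remove the adapter dimension from the regret at no cost in the $\sqrt T$ rate. A learned affine response achieves this, and no decoupled method does. With at least $d^3$ tasks, training the shared backbone from loss values alone costs only logarithmic factors in worst-case regret.

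**Limitations.** The results require convexity and a loss shared by both levels. The learner may play outside the comparator set. Theorem 3(b) uses an adaptive environment and makes no claim about i.i.d. data. For few tasks, a factor $\sqrt d$ separates the upper and lower bounds.

## Appendix A Proofs

### A.1 Proof of Theorem 1

If $N>T$, playing the origin has regret at most $\sqrt2\,T<4N$. So assume $N\le T$, which means $T\ge L^{10}(d^3+K)$. With $\gamma=\eta/\epsilon$, the parameter choices give

$$\gamma^2dT\le L^{-4},\qquad \gamma\le d^{-2}L^{-7},\qquad K\eta\le K\eta^2T\le L^{-10}.\tag{3}$$

Below, $c$ and $C$ denote positive absolute constants that do not depend on $C_0$. A "round" is one played according to (1), hence from a regular state. We often omit the subscript $t$, and write $A$ and $\nu$ for the quantities of the active task.

In a regular state, $\|\epsilon P^{-1/2}\|_F\le1$ and $\|A\|_F\le11$. Hence $\|(\theta_t,p_t)\|$, $f_t(\theta_t,p_t)$ and $\ell_t$ have conditional sub-Gaussian norm at most $C$. Together with the chi-square tail bound, this shows that a round is atypical with conditional probability at most $Ce^{-cL}$.

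In a typical round, $\|z\|^2\le2dL$ and $G=c_1zz^\top+c_2I$ with $|c_1|,|c_2|\le2\gamma$. So for every unit vector $e$,

$$|e^\top Ge|\le C\gamma(1+\langle e,z\rangle^2),\quad \|Ge\|^2\le C\gamma^2dL(1+\langle e,z\rangle^2),\quad \|G\|_F\le C\gamma dL\le\tfrac12 .\tag{4}$$

We first identify the mean of the loss estimate.

**Lemma 4.** *In every round, $\mathbb E_tH_t\succeq0$. If $\|a_t(\theta')\|\le10$, the affine function $u\mapsto\mathbb E_tm_t(\theta';u)$ is $2$-Lipschitz in $\theta$, and*

$$\mathbb E_tm_t(\theta';u)\le f_t(\theta,p^{k_t})-\mathbb E_tf_t(\theta_t,p_t)+1/T\qquad\text{for all }u\in\mathcal U.$$

*Proof.* The function $h(z)=f_t(\mu+\epsilon P^{-1/2}z,\ \nu+Az)$ is convex and Lipschitz. The matrix $\mathbb E_tH_t$ is the Hessian at $0$ of its Gaussian smoothing, so it is positive semidefinite.

Let $(q,g)$ be the selected subgradient of $f_t$ at the played point. The vector $\epsilon P^{-1/2}q+A^\top g$ is a subgradient of $h$, so it equals $\nabla h(z)$ almost everywhere. The tangent plane of $f_t$, evaluated at the comparator, is therefore

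$$\Lambda=h(z)+\langle q,\theta-\theta_t\rangle+\langle g,p^{k_t}-p_t\rangle=h(z)+\langle\nabla h(z),a/\epsilon-z\rangle+\langle g,b\rangle .$$

For $V(z)=w\,(a/\epsilon-z)$, Gaussian integration by parts gives $\mathbb E\langle\nabla h,V\rangle=\mathbb E[h\,(\langle z,V\rangle-\operatorname{div}V)]$. Here

$$\langle z,V\rangle-\operatorname{div}V=w\big(\langle a,z\rangle/\epsilon+d-\|z\|^2\big)-\lambda\langle a',a/\epsilon-z\rangle .$$

Since $w-1=\lambda\langle a',z\rangle$, comparison with (2) yields

$$\mathbb E_tm_t(\theta';u)=\mathbb E_t[w\Lambda]-\mathbb E_th .$$

The gradient in $\theta$ is $\mathbb E_t[wq]$, which has norm at most $\mathbb E|w|\le2$.

Finally, let $\Gamma=f_t(\theta,p^{k_t})-\Lambda$. Then $\Gamma\ge0$ by convexity, and $\mathbb E_t\Gamma^2\le C$ for $u\in\mathcal U$. Since $\mathbb Ew=1$,

$$f_t(\theta,p^{k_t})-\mathbb E_t[w\Lambda]=\mathbb E_t[w\Gamma]\ge-\mathbb E_t\big[|w|\,\Gamma\,\mathbf 1\{w<0\}\big].$$

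We have $\Pr(w<0)\le e^{-L^2/200}$, so Hölder's inequality bounds the right side below by $-1/T$. ∎

The next lemma is deterministic. It explains the updates of $P_t$ and $J_t^k$.

**Lemma 5.** *The Hessian of $Q_t$ is $P_t$. The Hessian of $\Psi_t$ is the quadratic form*

$$(x,y^1,\dots,y^K)\mapsto x^\top P_tx+\frac1K\sum_k\|y^k-J_t^kx\|^2 .$$

*If rounds $1,\dots,t$ of an epoch are typical, then $\Psi_{t+1}\ge-\frac12$ on $\mathcal U_t$.*

*Proof.* The first claim is immediate from the updates. Setting $\theta'=\theta$ in (2) gives

$$m_t(\theta;u)=-\operatorname{tr}H+\langle v,a\rangle+\langle g,b\rangle+\frac\lambda\epsilon a^\top Ha+\lambda\langle a,z\rangle\langle g,b\rangle,$$

where $v=\ell\big(1/\epsilon+\lambda(d+2-\|z\|^2)\big)z$. Put $\tilde b=b+\alpha\langle a,z\rangle g$ and $\tilde v=v-\alpha\|g\|^2z$. Since $\Psi_{t+1}-\Psi_t=\eta m_t(\theta;u)-\frac12a^\top Ga$, completing the square in $b$ gives the identity

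$$\begin{aligned}&\Psi_{t+1}(u)-\Psi_t(u)+\tfrac12\|a\|^2+\tfrac1{2K}\|b\|^2\\&\qquad=-\eta\operatorname{tr}H+\eta\langle\tilde v,a\rangle+\eta\langle g,\tilde b\rangle+\tfrac12a^\top(I+G)a+\tfrac1{2K}\|\tilde b\|^2 .\end{aligned}\tag{5}$$

The linear part of $\tilde b$ is $p^{k_t}-J_{t+1}^{k_t}\theta$. The formula for the Hessian of $\Psi_t$ follows by induction.

Let $\phi_t=\min_{\mathcal U_t}\Psi_t$, so $\phi_1=0$. The set $\mathcal U_t$ is convex because $Q_1,\dots,Q_t$ are convex. Optimality of the center therefore gives

$$\Psi_t(u)\ge\phi_t+\tfrac12\|a\|^2+\tfrac1{2K}\|b\|^2\qquad\text{on }\mathcal U_t.$$

Insert this in (5), use $I+G\succeq I/2$, and minimize over $a$ and $\tilde b$:

$$\min_{\mathcal U_t}\Psi_{t+1}\ge\phi_t-\eta\operatorname{tr}H_t-\eta^2\|\tilde v_t\|^2-\tfrac12K\eta^2\|g_t\|^2 .$$

The sets $\mathcal U_t$ are nested, so these inequalities telescope. In typical rounds $\eta^2\|\tilde v\|^2\le C\gamma^2dL^3$. By (3), the last two terms sum to at most $C/L$.

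For the trace terms, use $\operatorname{tr}G\le\log\det(I+G)+\|G\|_F^2$ and $\epsilon/\lambda=1/(dL^2)$. This gives

$$\sum_{s\le t}\eta\operatorname{tr}H_s\le\frac1{dL^2}\Big[\log\det P_{t+1}+CT\gamma^2d^2L^2+CTK\eta^2dL\Big]\le\frac CL,$$

where we used (3) and $P_{t+1}\preceq2P_t\preceq50T^2I$. The total is at most $\frac12$ for large $C_0$. ∎

We need a concentration bound that is free of $d'$ and additive in the number of tasks. It follows from the hyperbolic cosine argument of Pinelis [21]. Say that $Z_t$ has *scale* $\sigma$ if $\mathbb E_t\exp(\|Z_t\|/\sigma)\le2$.

**Lemma 6.** *Let $Z_t(\omega)$ be adapted vectors in a Euclidean space, indexed by $\omega\in\mathbb B_d^2$. Suppose each is $T^C$-Lipschitz in $\omega$ and has scale $\sigma$. Let $j_t\in[M]$ be predictable labels, with $M\le T$. With probability at least $1-e^{-L/2}$, for all $\omega$ and all $n\le T$,*

$$\sum_{j=1}^M\Big\|\sum_{t\le n:\,j_t=j}\big(Z_t(\omega)-\mathbb E_tZ_t(\omega)\big)\Big\|\le C\sigma\sqrt{T(dL+M)}+\frac1T .$$

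*Proof.* The Hessian of $x\mapsto\cosh\|x\|$ has norm at most $\cosh\|x\|$. Also $\cosh\|x+y\|\le e^{\|y\|}\cosh\|x\|$. For a centered random vector $X$, Taylor's formula then gives

$$\mathbb E\cosh\|x+X\|\le\cosh\|x\|\cdot\mathbb E\big(e^{\|X\|}-\|X\|\big).$$

Fix $\omega$ and call the inner sums $Y_{n,j}$. Only one of them changes in each round. Hence, for $0<\beta\le c/\sigma$, the process

$$e^{-C\beta^2\sigma^2n}\prod_j\cosh(\beta\|Y_{n,j}\|)$$

is a supermartingale. By Ville's inequality and $\cosh r\ge e^r/2$, with probability at least $1-e^{-dL}$,

$$\beta\sum_j\|Y_{n,j}\|\le M+dL+C\beta^2\sigma^2T\qquad\text{for all }n\le T.$$

Take $\beta=(c/\sigma)\sqrt{(dL+M)/(2T)}$. A net of $\mathbb B_d^2$ with $e^{O(d\log T)}$ points makes the discretization error at most $1/T$. A union bound over the net finishes the proof. ∎

Within an epoch, define

$$\bar R_{t+1}=\eta\sum_{s\le t}\mathbb E_sm_s,\qquad Q_t^*=\max_{s\le t}Q_s .$$

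Then $Q_t^*\ge0$ and $\Theta_t=\{\theta\in\mathbb B_d:Q_t^*(\theta)\le10\}$.

**Lemma 7.** *With probability at least $1-\delta/2$, all rounds are typical, and the following hold after every round $t$ of every epoch.*

*(i) Suppose $u\in\mathcal U$ and $\theta'\in\mathbb B_d$ satisfy $\|a_s(\theta)\|\le10$ and $\|a_s(\theta')\|\le10$ for all $s\le t$. Then*

$$|R_{t+1}(\theta';u)-\bar R_{t+1}(\theta';u)|\le\tfrac12,\qquad Q_{t+1}(\theta)\ge Q_{t+1}^*(\theta)-\tfrac12 .$$

*(ii) $\operatorname{tr}P_{t+1}^{-1}\le2d$, and $\|A_{t+1}^k\|_F\le11$ for all $k$.*

*Proof.* Fix a possible starting time of an epoch, and set all increments to zero outside that epoch. Before applying Lemma 6, we modify the increments in two ways. We multiply them by the indicator that the round is typical. We also replace $a$ and $a'$ by their projections onto the ball of radius $10$.

When all rounds are typical, these changes do not alter the realized increments in the statement. By regularity, they make the increments $T^C$-Lipschitz in $(\theta,\theta')$. Without the indicator, all second moments are at most $T^C$. By Cauchy–Schwarz, the indicator therefore changes each conditional mean by at most $T^{-2}$. In particular, Lemma 4 and (3) give

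$$\mathbb E_t[G_t\mathbf 1_{\rm typical}]\succeq-\frac{C}{L^{10}T}I .\tag{6}$$

*Part (i).* Since $b=p^{k_t}-\nu-Aa/\epsilon$, we can write

$$\eta m_t=Z_t(\theta,\theta')+\langle\eta wg_t,p^{k_t}\rangle .$$

Both $w$ and $\langle a,z\rangle$ have sub-Gaussian norm at most $C$, and $L\sqrt d\le1/\epsilon$. So the scalar $Z_t$ has scale $C\gamma L$, and the vector $\eta wg_t$ has scale $C\eta$.

Apply Lemma 6 to the scalar with $M=1$, and to the vector with labels $k_t$. Uniformly over all adapters in their unit balls,

$$|R_{t+1}-\bar R_{t+1}|\le C\gamma L\sqrt{TdL}+C\eta\sqrt{T(dL+K)}+\frac CT\le\frac C{\sqrt L}\le\frac12 .$$

By (4), the increment $\frac12a^\top Ga$ of $Q$ has scale $C\gamma$. By (6) and Lemma 6, its sum over any interval is at least $-CL^{-3/2}\ge-\frac12$. This proves (i).

*Part (ii).* Put $A_t^0=P_t^{-1/2}/\sqrt d$, and regard $0$ as a task that is never active. Fix $k\in\{0,\dots,K\}$. In this part, write $A=A_t^k$ and $X_t=\|A\|_F^2\le121$. Let $\kappa=\epsilon\alpha\le\epsilon$. The updates give

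$$X_{t+1}=\operatorname{tr}\big(A'(I+G)^{-1}A'^\top\big),\qquad A'=A-\mathbf 1\{k_t=k\}\,\kappa gz^\top .$$

Let $E=-G+2G^2$. Then $(I+G)^{-1}\preceq I+E$ and $\|E\|\le C\gamma dL$.

If $k$ is active, convexity, the penalty and $\|\nu\|\le1$ give

$$\langle g,Az\rangle\ge f_t(\theta_t,p_t)-f_t(\theta_t,\nu)\ge-\|Az\|+2(\|Az\|-2)=\|Az\|-4 .$$

Expand $\operatorname{tr}(A'(I+E)A'^\top)$ in an active round. The main terms are $X_t$, $\operatorname{tr}(AEA^\top)$ and $-2\kappa\langle g,Az\rangle$. The others total at most $C\kappa(\kappa dL+\|E\|\sqrt{dL})\le2\kappa$. Hence, in every typical round,

$$X_{t+1}\le X_t+\operatorname{tr}(AEA^\top)+2\kappa\,\mathbf 1\{k_t=k\}\,(5-\|Az\|).\tag{7}$$

By (4) and (6), the term $\operatorname{tr}(AEA^\top)\mathbf 1_{\rm typical}$ has scale $C\gamma$ and conditional mean at most $C/(L^3T)$. By Lemma 6, its sum over any interval is at most $\frac12$. For $k=0$ we have $X_1=1$, so the trace bound follows.

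For $k\ge1$, let

$$\zeta_t=(5-\|Az\|)\,\mathbf 1\{k_t=k,\ X_t\ge100\}.$$

We have $\mathbb E\|Az\|\ge\sqrt{2/\pi}\,\|A\|_F$. So when the indicator is one, $\mathbb E_t\zeta_t\le-2$. Also $\zeta_t\le5$ and $\mathbb E_t\zeta_t^2\le146$. It follows that $\mathbb E_te^{c\zeta_t}\le1$ for a small absolute $c$. With probability at least $1-T^2e^{-L}$, every interval sum of $\zeta_t$ is therefore at most $L/c$.

Let $s\le t$ be the last index with $X_s<100$. It exists because $X_1=0$. Summing (7) from $s$ to $t$ gives

$$X_{t+1}\le100+\tfrac12+10\kappa+2\kappa L/c\le121 .$$

We have used at most $T^C$ events over all starting times and tasks. Each fails with probability at most $CT^2e^{-cL}$. For large $C_0$, the total is at most $\delta/2$. ∎

*Proof of Theorem 1.* Work on the event of Lemma 7 and fix an epoch. Define

$$D_{t+1}(u)=\eta\sum_{s\le t}\big(f_s(\theta,p^{k_s})-\mathbb E_sf_s(\theta_s,p_s)\big),\qquad S_{t+1}(u)=\max_{\theta'\in\Theta_t}\bar R_{t+1}(\theta';u).$$

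Thus $-ND_{t+1}(u)$ is the epoch's penalized regret against $u$, with each played loss replaced by its conditional mean.

We show by induction that, whenever the epoch reaches index $t$:

- (a) the state is regular;
- (b) $\|P_t^{1/2}(\theta-\theta')\|\le10$ for all $\theta,\theta'\in\Theta_t$;
- (c) $D_t\ge6$ on $\mathcal U\setminus\mathcal U_t$.

All three hold for $t=1$. Suppose they hold up to $t$.

*Consequences after round $t$.* The regions are nested and $\mu_s\in\Theta_s$. So (b) gives $\|a_s(\theta)\|\le10$ for all $\theta\in\Theta_t$ and $s\le t$. By Lemma 4, the function $S_{t+1}$ is convex, is $2\eta T$-Lipschitz in $\theta$, and satisfies

$$S_{t+1}\le D_{t+1}+\tfrac12\qquad\text{on }\mathcal U.\tag{8}$$

For $u\in\mathcal U_t$, Lemma 5 and the definition of $\Psi_{t+1}$ give $R_{t+1}(\theta;u)\ge Q_{t+1}(\theta)-2$. Choosing the anchor $\theta'=\theta$ and applying Lemma 7(i), we obtain

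$$S_{t+1}(u)\ge Q_{t+1}^*(\theta)-3\qquad\text{on }\mathcal U_t.\tag{9}$$

*Inductive step.* Suppose the test does not fire. By Lemma 7(i), some $u^\circ\in\mathcal U_t$ has $S_{t+1}(u^\circ)\le\frac52$. By (9), its backbone satisfies $Q_{t+1}^*(\theta^\circ)\le\frac{11}2$. In particular, $\Theta_{t+1}$ is nonempty.

Take $u\in\mathcal U\setminus\mathcal U_{t+1}$. The segment from $u^\circ$ to $u$ contains a point where $Q_{t+1}^*=10$. That point lies in $\mathcal U_t$, so $S_{t+1}\ge7$ there by (9). Since $S_{t+1}(u^\circ)<7$, convexity along the segment gives

$$S_{t+1}(u)\ge7\qquad\text{on }\mathcal U\setminus\mathcal U_{t+1}.\tag{10}$$

With (8), this proves (c).

By (4), $P_{t+1}\succ0$, so $\Theta_{t+1}$ is convex. Let $\theta,\theta'\in\Theta_{t+1}$ have midpoint $\bar\theta$. Lemma 7(i) gives $Q_{t+1}(\bar\theta)\ge-\frac12$. Therefore

$$\|P_{t+1}^{1/2}(\theta-\theta')\|^2=4Q_{t+1}(\theta)+4Q_{t+1}(\theta')-8Q_{t+1}(\bar\theta)\le84,$$

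which proves (b).

For (a), apply (10) to points with the same adapters as $u^\circ$. The Lipschitz bound shows that every $\theta\in\mathbb B_d\setminus\Theta_{t+1}$ satisfies

$$\|\theta-\theta^\circ\|\ge\frac{9}{4\eta T}>\frac2T .$$

So $\Theta_{t+1}$ contains the ball of radius $1/T$ about $(1-1/T)\theta^\circ$. Applying (b) to antipodal points of this ball gives $P_{t+1}\preceq25T^2I$. Lemma 7(ii) supplies the remaining conditions in (a).

This completes the induction. In particular, the safeguard is never triggered.

*Summing over epochs.* Suppose the epoch has $n$ rounds. One round changes $D$ by at most $C\eta\le1$ on $\mathcal U$. So (c) gives $D_{n+1}\ge5$ outside $\mathcal U_n$.

On $\mathcal U_n$, (8) and (9) give $D_{n+1}\ge-\frac72$. If the epoch ends with a restart, the test and Lemma 7(i) give $S_{n+1}>\frac32$ on $\mathcal U_n$. In that case $D_{n+1}>1$ there.

Hence every epoch ending with a restart has negative regret against every comparator, in the conditional-mean sense above. The last epoch contributes at most $\frac72N$.

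By Lemma 6, except with probability $e^{-L/2}\le\delta/2$, the played losses exceed their conditional means by at most $C\sqrt{TdL}\le N/2$ in total. Finally, $F_t\le f_t$, with equality at comparators. Thus $\mathrm{Reg}_T\le4N$.

The safeguard ensures $\mathbb E\,\mathrm{Reg}_T^2\le CT^2$. The bound in expectation follows by Cauchy–Schwarz. ∎

### A.2 Proof of Corollary 2

We use a random embedding, as in [22]. Let the columns of $U\in\mathbb R^{d\times r}$ be an orthonormal basis of the subspace. Draw $W\in\mathbb R^{d\times n}$ with independent $\mathcal N(0,1/n)$ entries, where

$$n=\Big\lceil4\big(\sqrt r+\sqrt{2\log(2/\delta)}\big)^2\Big\rceil .$$

The singular values of $U^\top W$ lie within $(\sqrt r+s)/\sqrt n$ of $1$, with probability at least $1-2e^{-s^2/2}$ [23]. So they lie in $[\frac12,\frac32]$ with probability at least $1-\delta$.

On this event, the losses $(x,p)\mapsto\frac13F_t(2Wx,p)$ satisfy Assumption 1. Moreover, every $\theta\in\mathbb B_d$ has some $x\in\mathbb B_n$ with $2U^\top Wx=U^\top\theta$. Apply Theorem 1 in dimension $n$. ∎

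### A.3 Proof of Theorem 3

*Dependence on $K$.* Let $K'=\min(K,T)$. Give each of $K'$ tasks $\lfloor T/K'\rfloor$ rounds, and use the zero loss in any remaining rounds. With $y$ the first coordinate of $p$ and $s_t$ independent uniform signs, let

$$F_t=\tfrac12\big[s_ty+(|y|-1)_+\big].$$

Whatever the feedback, the learner's expected loss is nonnegative. A sum of $n$ uniform signs has expected absolute value at least $\sqrt{n/2}$. So the benchmark has expected loss at most $-\frac14\sqrt{K'T}$.

*The remaining bounds.* We use a hypercube argument, as is standard for bandit lower bounds [20]. Set $\beta=0$ for part (a) and $\beta=1$ for part (b). Write $x=\sqrt d\,\theta$ and $y=\sqrt d\,p$, and let $[\,\cdot\,]$ denote clipping to the interval from $-1$ to $1$.

Let $c_{t,i}$ be the conditional mean of $[x_{t,i}]$ given the past. It is a function of the past that is determined by the learner. For $\sigma\in\{\pm1\}^d$ and $\Delta\in(0,1]$, define

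$$F_t(\theta,p)=\frac1{4d}\sum_{i=1}^d\Big(\beta|x_i-y_i|+(|x_i|-1)_++\Delta\sigma_i\big([x_i]-c_{t,i}\big)\Big).$$

The first term is omitted when $\beta=0$. The last two terms together have successive slopes $-1,\Delta\sigma_i,1$, so $F_t$ is convex. It is $\sqrt5/4$-Lipschitz, and $|F_t(0,0)|\le\frac14$. With the convention $\operatorname{sign}(0)=0$, its adapter subgradient does not depend on $\sigma$.

Let $\bar c_i=\frac1T\sum_tc_{t,i}$, and let

$$V_i(\sigma)=\sum_t\mathbb E_\sigma\big([x_{t,i}]-c_{t,i}\big)^2\le T .$$

If real random variables $X$ and $Y$ are independent, and $X'$ is an independent copy of $X$, then

$$\mathbb E|X-Y|\ge\tfrac12\mathbb E|X-X'|\ge\tfrac14\mathbb E([X]-[X'])^2=\tfrac12\operatorname{Var}([X]).$$

We apply this conditionally on the past when $\beta=1$. It is the only use of decoupling.

Compare with $\theta=-\sigma/\sqrt d$. When $\beta=1$, take $p$ equal to $\theta$, padded with zeros. Then

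$$\mathbb E_\sigma\mathrm{Reg}_T\ge\frac1{4d}\sum_ir_i(\sigma),\qquad r_i(\sigma)=\frac\beta2V_i(\sigma)+\Delta T\,\mathbb E_\sigma(1+\sigma_i\bar c_i)\ge0 .$$

Let $\sigma'$ differ from $\sigma$ only in coordinate $i$. Given the past and the play, the two observed values are unit-variance Gaussians whose means differ by $\Delta|[x_{t,i}]-c_{t,i}|/(2d)$. By the chain rule, the Kullback–Leibler divergence between the two histories is $\Delta^2V_i(\sigma)/(8d^2)$.

If $V_i(\sigma)\le4d^2/\Delta^2$, Pinsker's inequality bounds their total variation distance by $\frac12$. Since $|\bar c_i|\le1$, we then have

$$r_i(\sigma)+r_i(\sigma')\ge\Delta T.\tag{11}$$

For part (a), take $\Delta=\min\{1,d/\sqrt T\}$. The condition on $V_i(\sigma)$ then always holds.

For part (b), take $\Delta=\min\{1,(d^2/T)^{1/3}\}$. If the condition fails, then $r_i(\sigma)>2d^2/\Delta^2\ge\Delta T$, so (11) still holds.

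In both cases, averaging over $\sigma$ shows that some environment has expected regret at least $\Delta T/8$. ∎
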